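# The K-th Smallest Assignment as an Optimal Assignment with O(log K) Fixed Cells

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We ask how many rows of a square cost matrix must be modified before its K-th smallest assignment becomes optimal or, equivalently, how many cells of that assignment must be fixed.*

*It is shown that O(log K) cells suffice, for arbitrary real costs and matrices of any size. This order is best possible. The bound previously available for distinct assignment costs was K − 1. As a consequence, if a network has N sets of node-disjoint circuits with negative total cost, then O(log(N + 1)) nodes meet all its negative circuits.*

*Routes behave differently. In the usual assignment formulation for a network without negative circuits, the K-th shortest loopless route requires exactly K − 1 fixed cells in the worst case.*

## INTRODUCTION

Weintraub [10] showed that an optimal assignment in an $m\times m$ matrix can be updated in $O(m^2)$ elementary calculations when one row of costs is modified. He applied this to the ranking schemes of Murty [6] and Lawler [5], for both assignments and routes; see also [3]. In these schemes, the K-th solution is the optimum of a problem in which some cells are fixed and others are forbidden. Almost every row may be affected.

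This paper determines, up to a constant factor, how many rows have to be affected in the worst case.

The closest earlier result is due to El Maalouly, Haslebacher, Taubner and Wulf [4, Theorem 10]; see also [2]. If the cost of an assignment is the $q$-th smallest *distinct value*, then fixing at most $q-1$ cells makes it optimal. This is sharp in terms of $q$. For the K-th smallest assignment it gives $K-1$ when there are no ties.

We reduce $K-1$ to $O(\log K)$. The bound depends only on the number of cheaper assignments, although the number of more expensive ones may be as large as $m!-K$. The example in [4] shows that the order cannot be improved. Our constant is large, and no attempt is made to optimize it.

The rows chosen must meet every alternating cycle that improves the given assignment. At most $\log_2K$ such cycles can be disjoint, since disjoint improvements can be combined. This fact alone gives no bound: Network 1 below has no two disjoint improving cycles, and yet arbitrarily many rows are needed to meet them all.

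We count instead the places at which assignments branch away from one another. Two cheap assignments are then chosen so as to reward such branchings. Each is optimal for an auxiliary problem defined by the other, and rounding the two dual solutions gives the required rows.

Section 1 contains the proof. Section 2 applies the result to parametric analysis and to negative circuits, and settles the corresponding question for routes. We use linear programming duality, the max-flow min-cut theorem, the theorems of König and Birkhoff, and the total unimodularity of interval matrices, all of which can be found in [9].

## 1. THE RANK OF AN ASSIGNMENT AND ITS FIXED CELLS

### a) Definitions:

Let $D=(d_{ij})$ be a real $m\times m$ matrix. An *assignment* is a permutation $a$, with cells $(i,a(i))$ and cost $\sum_i d_{i,a(i)}$. Forbidden cells are given a very large cost.

An assignment $x$ has *rank* $K$ if exactly $K-1$ assignments are strictly cheaper. Thus the K-th assignment in any listing by cost has rank at most $K$.

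A set $R$ of rows *fixes* $x$ if $x$ is optimal among the assignments that agree with it on $R$. Let $f(x)$ be the least size of such a set.

For the rest of this section, $x$ has rank $K\ge2$, and $k=\log_2K$. Number the columns so that the diagonal assignment $o$ is optimal. Subtract optimal dual values from the rows and columns, and rescale. We obtain *lengths* $\ell_{ij}$, which order the assignments as the costs do, with
$$\ell_{ij}\ge0,\qquad \ell_{ii}=0,\qquad \ell(x)=1 .$$
The set $T=\{a:\ell(a)<1\}$ has $K-1$ members.

Let $E$ be the network with nodes $1,\dots,m$ and arcs $(i,j)$, $i\ne j$. The arcs $(i,a(i))$ with $a(i)\neq i$ form node-disjoint circuits of $E$, and we identify $a$ with this set of circuits. Three observations will be used.

**(A)** A member of $T$ has at most $k$ circuits, since every subset of its circuits is again in $T$.

**(B)** A nonnegative integer circulation with at most two units through each node is the sum of two assignments. To see this, fill in the diagonal so that all row and column sums are 2, and apply König's theorem. Neither assignment is longer than the circulation.

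**(C)** Let $\theta>0$. After at most $\ell(a)/\theta$ arcs are discarded, the arcs of $a$ can be divided into at most $1+\ell(a)/\theta$ *blocks*. Each block has length less than $\theta$ and consists of whole circuits and at most two paths. To obtain the blocks, list the arcs in order, circuit by circuit. Whenever an arc would bring the current block to length $\theta$ or more, discard it and start a new block.

Assignments will also be compared with $x$. Put
$$V(a)=\{i:a(i)\ne x(i)\}.$$
The *successor* under $a$ of a row $i\in V(a)$ is the row $i'$ with $x(i')=a(i)$. Taking successors divides $V(a)$ into cycles. Each cycle defines a *component* of $a$, namely the assignment equal to $a$ on that cycle and to $x$ elsewhere. The difference $\ell(a)-1$ is the sum of the corresponding differences for the components.

An assignment with exactly one component is an *exchange*. Let $X$ be the set of exchanges in $T$. Additivity gives a fourth observation.

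**(D)** A set of rows fixes $x$ if and only if it meets $V(c)$ for every $c\in X$. A nonempty family of members of $X$ with disjoint sets $V(c)$ combines into a member of $T$. So do all its nonempty subfamilies, and hence the family has at most $k$ members.

Finally, a node $i$ is a *fork* of $a$ and $b$ if $i$, $a(i)$ and $b(i)$ are all different. That is, $a$ and $b$ leave $i$ by different arcs of $E$. Let $\varphi(a,b)$ be the number of forks.

### b) The Number of Forks:

*Lemma 1: If $\ell(a)+\ell(b)<2$, then $\varphi(a,b)\le4k$.*

*Proof:* Let $r=\varphi(a,b)\ge1$. Ignore circuits common to $a$ and $b$. The remaining nodes that lie on circuits of both assignments form maximal common paths, some of which may be single nodes. The last nodes of these paths are exactly the forks.

From a fork, each of $a$ and $b$ leads along a connecting path to the first node of a common path. Contract each common path to a node, and replace each connecting path by an arc. The result is a network $H$ with $r$ nodes, each having two entering and two leaving arcs. Loops and parallel arcs are allowed.

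Call a set of arcs of $H$ *balanced* if it enters each node as often as it leaves it. Such a set gives a circulation in $E$, with one unit on each of its connecting paths and the required number of units, at most two, on each common path. Different sets give different circulations.

The complement of a balanced set is balanced, and the two circulations together have length less than 2. Hence at least half of the balanced sets give circulations of length less than 1. By (B), each of these circulations is a sum of two members of $T$. There are therefore at most $2K^2$ balanced sets.

For a lower bound we use a standard count of Eulerian orientations; compare [8]. Balanced sets correspond one to one to the Eulerian reorientations of $H$, by taking the arcs that keep their direction. The four arc ends at a node can be paired in three ways. Each of the $3^r$ systems of pairings divides $H$, with directions ignored, into closed trails. Orienting these trails gives at least two Eulerian orientations. Each Eulerian orientation arises from exactly $2^r$ systems, namely those that pair entering ends with leaving ends.

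It follows that $2(3/2)^r\le2K^2$, and so $r\le4k$. ∎

If one assignment is well below $x$, the other may be arbitrary.

*Lemma 2: If $\ell(a)\le1/2$, then every assignment $b$ satisfies*
$$\varphi(a,b)\le23k\,(1+2\ell(b)).$$

*Proof:* Charge each fork $i$ to the arc $(i,b(i))$, and apply (C) to $b$ with $\theta=1/2$. The whole circuits in a block form an assignment of length less than $1/2$. By Lemma 1, they receive at most $4k$ charges.

Let $P$ be a path in a block. Let $u_1$ be its first node on a circuit of $a$, call that circuit $A_1$, and let $w_1$ be the last node of $P$ on $A_1$. Repeat this on the part of $P$ after $w_1$, obtaining $u_2,A_2,w_2$, and so on. The circuits $A_t$ are distinct, so by (A) there are at most $k$ of them.

Whenever $u_t\ne w_t$, close the subpath of $P$ from $u_t$ to $w_t$ by following $A_t$ from $w_t$ to $u_t$. The sum of these closed walks has length less than 1 and at most two units through each node. By (B), it is the sum of two members $a_1,a_2$ of $T$.

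Every fork charged to $P$, other than the nodes $w_t$, is a fork of $a$ with $a_1$ or with $a_2$. By Lemma 1, $P$ receives at most $8k+k=9k$ charges.

A block thus receives at most $22k$ charges. There are at most $1+2\ell(b)$ blocks and at most $2\ell(b)$ discarded arcs, and the bound follows. ∎

### c) Weights for the Forks with x:

Lemma 2 cannot be applied with $a=x$. The next lemma takes its place, and concerns only improving exchanges. For row weights $g_i$ and a set $S$ of rows, write $g(S)=\sum_{i\in S}g_i$.

*Lemma 3: There are weights $g_i\ge0$ of total at most $Gk$, where $G=7370$, such that*
$$g(V(c))\ge\varphi(x,c)\qquad\text{for all }c\in X.$$

*Proof:* Take any numbers $\lambda_c\ge0$, $c\in X$, such that
$$\sum_{c:\,i\in V(c)}\lambda_c\le\tfrac12\qquad\text{for every row }i.$$
By linear programming duality, it suffices to prove that $\sum_c\lambda_c\varphi(x,c)\le3685k$.

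Regard assignments as permutation matrices, and put
$$Y=x+\sum_c\lambda_c(c-x).$$
Then $Y$ is doubly stochastic, $\ell(Y)\le1$, and $Y_{i,x(i)}\ge1/2$ for all $i$. Give each arc $(i,x(i))$ of $x$ the *load*
$$\omega_i=\sum_{j\ne i,\,x(i)}Y_{ij}\le\tfrac12 .$$
This is the sum of $\lambda_c$ over the exchanges $c$ for which $i$ is a fork of $x$ and $c$. The quantity to be bounded is therefore the total load.

By Birkhoff's theorem, $Y$ is the mean of a random assignment $b$. If an assignment $a$ contains the arc $(i,x(i))$, then $i$ is a fork of $a$ and $b$ with probability $\omega_i$. Taking expectations in Lemma 2 gives:

**(E)** If $\ell(a)\le1/2$, the arcs common to $a$ and $x$ have total load at most $69k$.

Apply (C) to $x$ with $\theta=1/8$. The discarded arcs have load at most 4, and there are at most nine blocks. By (E), the whole circuits of a block have load at most $69k$. We shall show that a path in a block has load at most $170k$. The total load is then at most
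$$4+9(69+2\cdot170)k\le3685k,$$
as required.

Let the path be $J=(v_0,\dots,v_p)$, with arcs $e_t=(v_t,v_{t+1})$ for $0\le t<p$. A *t-cut* is a set $S$ of nodes of $E$ whose nodes on $J$ are exactly $v_0,\dots,v_t$. Its capacity is
$$Y(S)=\sum_{i\in S,\,j\notin S}Y_{ij}=\sum_{i\notin S,\,j\in S}Y_{ij}.$$
Call $t$ and $e_t$ *thin* if some $t$-cut has capacity less than 4, and *thick* otherwise.

**i) The thick arcs have load at most $138k$.**

Give the arcs of $E$ capacities $Y_{ij}$. Add auxiliary arcs of infinite capacity: a copy of every $e_t$, and the reverse of every thin $e_t$.

Consider a set $S$ that contains $v_0$ but not $v_p$, and has finite entering capacity. The forward auxiliary arcs force $S$ to be a $t$-cut for some $t$. The reverse arcs force $t$ to be thick. The entering capacity is therefore at least 4, and there is a flow of value 4 from $v_p$ to $v_0$.

On the original arcs, this flow has total length at most $\ell(Y)\le1$. Hence there is a simple path $Q$ from $v_p$ to $v_0$ whose original arcs have total length at most $1/4$.

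Add $J$ to $Q$. Cancel each reverse auxiliary arc against its arc in $J$, and replace each forward auxiliary arc by $e_t$. We obtain an integer circulation in $E$ which contains every thick arc and has at most two units through each node. Its length is at most $1/4+2\ell(J)<1/2$. By (B) and (E), the thick arcs have load at most $2\cdot69k$.

**ii) The thin arcs have load at most $32k$.**

For each thin $t$, choose a $t$-cut $S_t$ of minimum capacity and, subject to this, with the fewest nodes. If $s<t$ are thin, then $S_s\cap S_t$ is an $s$-cut and $S_s\cup S_t$ is a $t$-cut. The inequality
$$Y(S_s\cap S_t)+Y(S_s\cup S_t)\le Y(S_s)+Y(S_t)$$
then implies $S_s\subseteq S_t$.

For $c\in X$, put $N(c)=V(c)\cup x(V(c))$. Let $I(c)$ be the set of thin $t$ for which $N(c)$ meets both $S_t$ and its complement. Since the cuts are nested, $I(c)$ is an interval in the sequence of thin indices.

We claim that, for each thin $t$,
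$$\sum_{c:\,t\in I(c)}\lambda_c<4. \tag{1}$$
Say that $c$ *involves* the cells $(i,c(i))$ and $(i,x(i))$, for $i\in V(c)$. If each cell is read as an undirected edge between its two indices, these cells form one closed walk through $N(c)$. So if $t\in I(c)$, then $c$ involves at least two cells with exactly one index in $S_t$.

The exchanges involving a given cell $(i,j)$ have total $\lambda$ at most $Y_{ij}$. For $j\ne x(i)$ this follows from the definition of $Y$, and for $j=x(i)$ it follows from $Y_{ij}\ge1/2$. The sum of $Y_{ij}$ over the cells with exactly one index in $S_t$ is $2Y(S_t)<8$. This proves (1).

If $t$ is thin and $v_t$ is a fork of $x$ and $c$, then $v_t,v_{t+1}\in N(c)$, and so $t\in I(c)$. The load of the thin arcs is thus at most
$$W=\sum_{c:\,I(c)\ne\emptyset}\lambda_c\,\varphi(x,c).$$
By (1), $\lambda/4$ is a fractional packing of these intervals. By total unimodularity, there is a family of exchanges with disjoint nonempty intervals whose values $\varphi(x,c)$ sum to at least $W/4$. Order the family by its intervals, and keep either the odd or the even members, so that the sum is at least $W/8$.

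Between the intervals of any two retained members $c$ and $c'$, in that order, there is a thin index $t$. Nesting of the cuts gives $N(c)\subseteq S_t$ and $N(c')\cap S_t=\emptyset$. Hence $V(c)$ and $V(c')$ are disjoint.

If $W>0$, the retained exchanges combine by (D) into some $b\in T$ with $\varphi(x,b)\ge W/8$. Since $\ell(x)+\ell(b)<2$, Lemma 1 gives $W\le32k$. ∎

### d) The Logarithmic Bound:

*Theorem 1: In any real square matrix, an assignment $x$ of rank $K$ satisfies*
$$f(x)\le10^5\log_2K.$$
*For every $K$, there is a matrix with an assignment $x$ of rank at most $K$ and $f(x)=\lfloor\log_2K\rfloor$.*

*Proof:* The case $K=1$ is immediate, so let $K\ge2$.

**i) Choice of two assignments.**

Let $\psi(a,b)$ be the number of rows $i$ in which $a(i)\ne b(i)$ and neither of these values is $i$ or $x(i)$. Then $\psi$ is symmetric, $\psi(a,b)\le\varphi(a,b)$, and $\psi(a,x)=0$.

Take the weights $g$ of Lemma 3, put $L=(92+2G)k$, and define
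$$F(a,b)=\psi(a,b)+g(V(a))+g(V(b))-L\,\ell(a)-L\,\ell(b).$$
Choose $a$ and $b$ to maximize $F$ subject to $\ell(a)\le1/2$ and $\ell(b)\le1/2$.

We claim that $b$ maximizes $F(a,\cdot)$ over *all* assignments. Indeed, if $\ell(b')>1/2$, then Lemma 2 gives
$$\psi(a,b')+g(V(b'))\le23k(1+2\ell(b'))+Gk\le L\,\ell(b').$$
Therefore
$$F(a,b')\le g(V(a))-L\,\ell(a)\le F(a,o)\le F(a,b).$$
In the same way, $a$ maximizes $F(\cdot,b)$ over all assignments.

**ii) The two dual solutions.**

For any assignment $c$, put
$$p(c)=F(a,c)-F(a,x)=\psi(a,c)+g(V(c))+L(1-\ell(c)).$$
This is a sum of cell profits $p_{i,c(i)}$ with $p_{i,x(i)}=0$, because $1-\ell(c)=\sum_i(\ell_{i,x(i)}-\ell_{i,c(i)})$.

Since $b$ maximizes $p$, there are dual values satisfying $u_i+w_j\ge p_{ij}$, with equality on the cells of $b$. Put $h_i=u_i+w_{x(i)}$. Then $h_i\ge0$, and $h_i=0$ outside $V(b)$. By Lemma 1,
$$\sum_i h_i=p(b)\le4k+Gk+L=(96+3G)k. \tag{2}$$

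On the rows of $V(c)$, the assignments $c$ and $x$ use the same set of columns. Hence
$$h(V(c))=\sum_{i\in V(c)}(u_i+w_{c(i)})\ge p(c).$$
For $c\in X$ we have $\ell(c)<1$, so Lemma 3 gives
$$h(V(c))>\psi(a,c)+\varphi(x,c). \tag{3}$$

Interchanging $a$ and $b$ gives weights $h'_i\ge0$ which vanish outside $V(a)$ and have total at most $(96+3G)k$. For $c\in X$, they satisfy
$$h'(V(c))>\psi(b,c)+\varphi(x,c). \tag{4}$$

**iii) Choice of the rows.**

Form $R$ as follows.

1) Include the forks of $x$ and $a$, and those of $x$ and $b$. By Lemma 1, there are at most $8k$.

2) Include one row of $V(c)$ for each component $c$ of $a$ or $b$ that belongs to $X$. By (D), this adds at most $2k$ rows.

3) On each component of $b$, choose rows so that every run of successive rows with $h$-weight greater than 1 contains a chosen row. Do the same on the components of $a$, using $h'$.

Step 3 is the usual rounding for families of intervals; compare [1]. A component of weight $z\le1$ needs no row. If $z>1$, represent its rows, in order, by half-open intervals of lengths $h_i$ around a circle of circumference $z$. Choose the rows whose intervals contain the points $0,1,\dots,\lceil z\rceil-1$. This uses at most $2z$ rows.

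By (2) and its counterpart for $h'$,
$$|R|\le10k+4(96+3G)k<10^5k .$$

**iv) The set R fixes x.**

Otherwise, by (D), some $c\in X$ has $V(c)\cap R=\emptyset$. By Step 2, $c$ is not a component of $b$.

If $i\in V(b)\cap V(c)$ and $b(i)=c(i)$, then $i$ has the same successor under $b$ and $c$. This cannot continue around a whole cycle, since $c$ would then be a component of $b$. Thus $V(b)\cap V(c)$ divides into runs of successive rows of $b$. Each run ends at a row $i$ where $x(i)$, $b(i)$ and $c(i)$ are all different.

At such a row, $c(i)=i$ is impossible, since $i$ would be a fork of $x$ and $b$ and would belong to $R$. If $b(i)=i$, the row is counted by $\varphi(x,c)$. In the remaining case it is counted by $\psi(b,c)$. There are therefore at most $\psi(b,c)+\varphi(x,c)$ runs.

By Step 3, each run has $h$-weight at most 1. Since $h$ vanishes outside $V(b)$, inequality (4) gives
$$h(V(c))\le\psi(b,c)+\varphi(x,c)<h'(V(c)).$$
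The same argument for $a$, together with (3), gives
$$h'(V(c))\le\psi(a,c)+\varphi(x,c)<h(V(c)).$$
This contradiction proves the upper bound.

**v) The lower bound.**

We use the example of [4]. Take $s=\lfloor\log_2K\rfloor$ diagonal $2\times2$ submatrices, each with cost 0 on its diagonal and cost 1 off it, and forbid all other cells. The assignment formed by the cells of cost 1 has rank $2^s$. A set of rows fixes it exactly when it meets all $s$ submatrices. ∎

## 2. APPLICATIONS

### i) Parametric Analysis.

The number $f(x)$ is also the least number of rows whose costs must be modified to make $x$ optimal. If $R$ fixes $x$, it is enough to lower the entries $d_{i,x(i)}$, $i\in R$, by a large amount. Conversely, modifying the rows of $R$ has the same effect on all assignments that agree with $x$ on $R$. If it makes $x$ optimal, then $R$ fixes $x$.

Uniqueness can be obtained as well. Suppose that at most $K$ assignments, including $x$, cost no more than $x$. Add a small $\varepsilon>0$ to each cell of $x$ and apply Theorem 1. The resulting $O(\log K)$ cells exclude every other assignment whose original cost is at most that of $x$.

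Under this hypothesis, $x$ is determined by the matrix and $O(\log K)$ of its cells. Given these cells, and an optimal assignment with its dual values, one recovers $x$ in $O(m^2\log K)$ elementary calculations by applying the row update of [10, Theorem 1] once for each cell.

For rational costs, the cells can be found in time polynomial in $K$ and the input size. List $T$ by a ranking algorithm, and find $g$ by linear programming. Then compare the at most $K^2$ pairs $(a,b)$, and compute the two dual solutions. The proof remains valid with $\lceil k\rceil$ in place of $k$. Since this procedure first lists $T$, it is not a faster method of ranking.

### ii) Negative Circuits.

*Corollary 1: Suppose that a directed network with real arc costs and no loops has $N$ sets of node-disjoint circuits with negative total cost. Then $O(\log(N+1))$ nodes meet all its negative circuits.*

*Proof:* Form the cost matrix of the network, with zeros on the diagonal. The diagonal assignment has rank $N+1$, and its improving exchanges are the negative circuits. Apply Theorem 1 and (D). ∎

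The number of nodes needed to meet *all* circuits is bounded by a function of the largest number of disjoint circuits [7]. The following example shows that no such function exists for negative circuits.

**Network 1:** Arrange $2r$ layers in a cycle, with all arcs from each layer to the next. Each layer has one cheap node and $r$ expensive nodes. An arc costs 0 if it enters a cheap node and 1 otherwise. Subtract $r-\tfrac12$ from every arc entering the first layer.

A set of disjoint circuits uses the same number $j$ of nodes in each layer. Its cost is at least $2r(j-1)-j(r-\tfrac12)$, which is positive for $j\ge2$. So no two negative circuits are disjoint.

However, after any $r-1$ nodes are deleted, there is still a circuit with one node in each layer and at most $r-1$ expensive nodes. This circuit is negative. At least $r$ nodes are therefore needed.

### iii) The K-th Shortest Route.

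Consider a network on nodes $1,\dots,m$ without negative circuits. As in [10], put $d_{ii}=0$ and add an arc $(m,1)$ of very large negative cost. A loopless route $P$ from 1 to $m$ is represented by the assignment $x_P$ which consists of $P$, the arc $(m,1)$, and the diagonal cells of the remaining nodes.

An assignment cheaper than $x_P$ must use $(m,1)$. It therefore consists of a strictly shorter route, possibly accompanied by circuits. If the original network is acyclic, no such circuits exist. Theorem 1 then shows that $O(\log K)$ cells fix the K-th shortest route.

In general, one shorter route may account for many cheaper assignments, and the logarithmic bound fails.

*Theorem 2: In a network without negative circuits, suppose that exactly $K-1$ loopless routes are strictly shorter than $P$. Then $f(x_P)\le K-1$. For every $K\ge2$, equality holds in some network with $2K$ nodes and positive costs.*

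*Proof:* For each shorter route, take the node at which it first leaves $P$. Every cheaper assignment disagrees with $x_P$ in one of these rows. This proves the upper bound.

**Network 2:** Let $m=2K$, and let $P$ be the route $1,2,\dots,m$, with cost 2 on each arc. For $i=1,\dots,K-1$, add a forward arc $(i,\,m+1-i)$ and a backward arc $(m-i,\,i+1)$, each of cost 1.

A loopless route cannot first leave $P$ by a backward arc. Suppose that it first leaves by the forward arc at $i$. Every backward arc available from then on ends at one of the visited nodes $1,\dots,i$, so the route must follow $P$ to the end. Hence there are exactly $K-1$ routes other than $P$, and all of them are shorter.

For each $i$, interchanging the columns assigned by $x_P$ to rows $i$ and $m-i$ replaces two arcs of cost 2 by two arcs of cost 1. These $K-1$ improving exchanges use disjoint pairs of rows. Thus $f(x_P)\ge K-1$. ∎
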